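# Lower Bounds for Representing and Computing Spectra of Cardinality Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a cardinality query collects the sizes that a concept or a role takes in the models of a knowledge base. Manière and Przybyłko showed that over $\mathcal{ALCIF}$ such spectra have effective representations, and left lower bounds on the combined complexity of computing them as a challenge. We show that a TBox of size $O(n)$ in the Horn fragment $\mathcal{ELIF}_\bot$ can prescribe, as the sizes of its small models, a shifted copy of the $2^n$-bit members of any NP set. Consequently, their representation has doubly exponential size in the worst case. An effective representation of singly exponential size exists if and only if NP has circuits of quasi-polynomial size. For both logics, computing the least value of a spectrum is $\mathsf{FEXP}^{\mathsf{NP}}$-complete, computing where it becomes periodic is $\mathsf{FEXP}^{\Sigma_2^p}$-complete, and comparing two spectra is $\mathsf{coNEXP}^{\mathsf{NP}}$-complete. For concept cardinality queries over $\mathcal{ELI}_\bot$, $\mathcal{ALC}$, $\mathcal{ALCI}$ and $\mathcal{ALCF}$, computing the whole spectrum is $\mathsf{FP}^{\mathsf{NEXP}}$-complete.

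## 1 Introduction

A description logic knowledge base (KB) has many models, and a counting query may return a different number in each. Most work on such queries looks for bounds that hold in all models (Kostylev and Reutter 2015; Bienvenu, Manière, and Thomazo 2022). Manière and Przybyłko (2025), cited as MP below, ask instead for the exact set of possible answers, the *spectrum*. They want an *effective representation* of it: a finite description, independent of the ontology language and ideally of bounded size, against which membership can be tested in polynomial time.

For cardinality queries, which count the instances of one concept or role, their results are encouraging. Over $\mathcal{ALCIF}$, a non-empty spectrum consists of a finite set $S$ and a progression $M+\alpha\mathbb N$, so the triple $(S,M,\alpha)$ represents it. Over the Horn fragment $\mathcal{ELIF}_\bot$, no period greater than 1 occurs. For a fixed Horn TBox, the triple can be computed with logarithmically many calls to an NP oracle.

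This leaves open how the size of the representation and the cost of finding it depend on the TBox. MP single out lower bounds on the combined complexity as a challenge. The following instance of our main theorem shows how much the finite part $S$ can hide.

**Example 1.** Let $n$ be large and $W=2^{2^n}$. There is an $\mathcal{ELIF}_\bot$ TBox of size $O(n)$ that has a model with exactly $m$ elements iff $m\ge 3W$ or $m$ is a prime between $2W$ and $3W$.

The closest earlier lower bounds concern a single bound on the answers. Checking that all answers to a cardinality query are at least a given number is coNEXP-complete for $\mathcal{ELI}$ (Bienvenu, Manière, and Thomazo 2022), and reasoning with cardinality restrictions in $\mathcal{ALCQI}$ is NEXP-hard (Tobies 2000). Counting quantifiers are also known to force finite models of doubly exponential size (Grädel, Otto, and Rosen 1997). This alone does not rule out short representations, since a large spectrum may be very regular. On the positive side, spectra of two-variable logic with counting are semilinear (Kopczyński and Tan 2015) and have Presburger descriptions of exponential size (Benedikt, Lu, and Tan 2025). Such descriptions do not come with a polynomial-time membership test.

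**Contributions.** We prove that the primes in Example 1 can be replaced by any NP set (Section 3). The construction uses no ABox and only unqualified functionality, and it counts the whole domain.

We then determine how far the representation of MP can be compressed (Section 4). Triples need size $2^{2^{\Theta(|\mathcal K|)}}$ in the worst case. The lower bound extends to generating sets, unions of linear sets and finite automata. For arbitrary effective representations, singly exponential size is achievable exactly if NP has circuits of quasi-polynomial size.

Finally, we give tight bounds on the combined complexity. For $\mathcal{ELIF}_\bot$ and $\mathcal{ALCIF}$, the least possible $M$ is complete for a level of the exponential hierarchy above that of the least answer (Section 5). For concept cardinality queries in four logics without inverse functional roles, the complexity drops to $\mathsf{FP}^{\mathsf{NEXP}}$ (Section 6).

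The lower bounds are our main contribution. The matching upper bounds rest on one lemma, which the appendix proves by established integer programming methods.

## 2 Preliminaries

Let $\mathbb N^\infty=\mathbb N\cup\{\infty\}$, where $\infty$ stands for every infinite cardinality, and let $[\![a,b]\!]$ denote an interval of $\mathbb N^\infty$. Numbers are written in binary.

### 2.1 Description logics and counters

We follow the conventions of MP. Concepts are built from $\top$ and concept names with $\neg$, $\sqcap$ and $\exists r.D$, where the role $r$ is a role name or the inverse of one. We use the usual abbreviations, including $\exists r$ for $\exists r.\top$. An $\mathcal{ALCIF}$ TBox contains concept inclusions (CIs) and functionality restrictions $D\sqsubseteq\ \le 1\,r.D'$. The *unqualified* restriction $\top\sqsubseteq\ \le 1\,r.\top$ is written $\mathsf{func}(r)$. A KB $\mathcal K$ consists of a TBox and an ABox, and distinct individuals denote distinct elements. The size $|\mathcal K|$ is the number of symbols, each name counting as one.

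The logic $\mathcal{ELIF}$ forbids negation, and $\mathcal{ELIF}_\bot$ extends it with $\bot$ as the right-hand side of a CI. Dropping $\mathcal I$ or $\mathcal F$ from a name forbids inverse roles or functionality, respectively.

By naming subconcepts, we can bring the CIs of any TBox into the *normal form*
$$L_1\sqcap\dots\sqcap L_j\sqsubseteq\bot\quad(j\ge1),\qquad A\sqsubseteq\exists r.A',\qquad \exists r.A\sqsubseteq A',$$
where $A,A'$ are concept names and each $L_i$ is a possibly negated concept name. The size grows linearly, and the models are unchanged apart from the new names.

A *$k$-bit counter* $X$ uses concept names $X_i^0,X_i^1$ for $i<k$ and $Z_i,P_i$ for $i\le k$, with the axioms
$$X_i^0\sqcap X_i^1\sqsubseteq\bot,\qquad Z_0\equiv\top,\qquad Z_{i+1}\equiv Z_i\sqcap X_i^0,$$
$$X_i^1\sqsubseteq P_{i+1},\qquad P_i\sqsubseteq P_{i+1},\qquad Z_i\sqcap P_i\sqsubseteq\bot .$$
The conjunction of the $X_i^b$ that spell $j$ in binary is written $[X{=}j]$, and its instances have *value* $j$. At such an element, $Z_i$ holds iff the $i$ lowest bits are zero, and $P_i$ holds otherwise. We write $[X{>}0]$ for $P_k$. A role $r$ *decrements* $X$ if the TBox contains, for all $i<k$ and $b\in\{0,1\}$,
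$$\exists r^-.(Z_i\sqcap X_i^b)\sqsubseteq X_i^{1-b},\qquad \exists r^-.(P_i\sqcap X_i^b)\sqsubseteq X_i^{b}.$$
Every $r$-successor of an element of value $j$ then has value $j-1$ modulo $2^k$. Similarly, $r$ *copies* $X$ into a counter $Y$, by default $X$ itself, if the TBox contains all axioms $\exists r^-.X_i^b\sqsubseteq Y_i^b$.

These axioms are in $\mathcal{ELI}_\bot$ and have total size $O(k)$. When building a model, we specify only the bits and give $Z_i$ and $P_i$ their least extensions.

### 2.2 Spectra and complexity classes

The spectrum $\mathsf{Sp}_{\mathcal K}(q)$ of a concept cardinality query $q_C$, or of a role cardinality query $q_r$, is the set of values of $|C^{\mathcal I}|$, or of $|r^{\mathcal I}|$, over all models $\mathcal I$ of $\mathcal K$. It is closed under addition, and it contains $\infty$ iff $q$ is satisfiable with respect to $\mathcal K$ (MP, Lemma 2). The latter is decidable in exponential time (Tobies 2001).

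The *period* $\alpha$ of a spectrum is the greatest common divisor of its finite members, taken to be 0 if none is positive. If $\alpha>0$, the *threshold* is the least $M$ such that the spectrum contains $M+\alpha\mathbb N$. A *triple* for a spectrum is any $(S,M',\alpha')$ with $S$ finite such that the spectrum equals $S\cup(M'+\alpha'\mathbb N)$. Algorithms return a special symbol when the requested object is undefined.

For a TBox $\mathcal T$, let $\mathsf{Sp}(\mathcal T)$ be the set of sizes of its models. It is the spectrum of $q_C$ once we add $\top\sqsubseteq C$, and that of $q_r$ once we add $\top\sqsubseteq\exists r$ and $\mathsf{func}(r)$, for fresh $C$ and $r$. In logics with functionality, lower bounds for $\mathsf{Sp}(\mathcal T)$ therefore apply to both kinds of query.

The class $\mathsf{FEXP}^{\mathcal C}$ contains the functions computable in time $2^{\mathrm{poly}}$ with an oracle in $\mathcal C$. Both queries and outputs may be exponentially long. The class $\mathsf{FP}^{\mathcal C}$ is its polynomial-time analogue. We use many-one reductions for decision problems and metric reductions for functions (Krentel 1988): $f$ reduces to $F$ if $f(u)=g(u,F(h(u)))$, where $g$ and $h$ run in time polynomial in the length of their arguments.

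The following lemma is proved in the appendix and used only for upper bounds.

**Lemma 1.** *There is a constant $c$ such that the following holds for every $\mathcal{ALCIF}$ KB $\mathcal K$ and cardinality query $q$, with $\beta=2^{2^{c(|\mathcal K|+1)}}$.*

1. *Given $\mathcal K$, $q$ and $m\in\mathbb N$, membership of $m$ in $\mathsf{Sp}_{\mathcal K}(q)$ can be verified in nondeterministic time $2^{\mathrm{poly}(|\mathcal K|)}\cdot\mathrm{poly}(\log (m+2))$.*
2. *The period $\alpha$ is the greatest common divisor of the members that are at most $\beta$. Every multiple of $\alpha$ that is at least $\beta$ is a member.*

## 3 NP sets inside Horn spectra

For a word $w$ of length $n$, we write $N=2^n$ and $W=2^N$ throughout. A *test* $R$ assigns to each $w\in\{0,1\}^*$ a set $R_w\subseteq[\![0,W-1]\!]$, in such a way that $x\in R_w$ can be verified from $w$ and $x$ in nondeterministic time $N^{O(1)}$. For instance, if $L\subseteq\mathbb N$ is in NP, then both $\{x<W\mid x\in L\}$ and $\{x<W\mid 2W+x\in L\}$ define tests.

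**Theorem 1.** *Let $R$ be a test. From every sufficiently long word $w$, one can compute in polynomial time an $\mathcal{ELIF}_\bot$ TBox $\mathcal T_w$ of size $O(|w|)$, with only unqualified functionality, such that*
$$\mathsf{Sp}(\mathcal T_w)=\{2W+x\mid x\in R_w\}\ \cup\ [\![3W,\infty]\!].$$

The proof has two steps. We first make a model run a computation on the binary expansion of its own size, using disjunction and a concept with at most one instance. We then simulate both features by Horn axioms in all models with fewer than $3W$ elements.

### 3.1 Models that read their own size

**Lemma 2.** *Let $R$ be a test. From every sufficiently long $w$, one can compute in polynomial time an $\mathcal{ALCIF}$ TBox $\mathcal U$ of size $O(n)$, with only unqualified functionality and with a concept name $\mathsf{One}$, such that for all $x<W$ the following are equivalent:*

- *$x\in R_w$;*
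- *$\mathcal U$ has a model of size $2W+x$ with at most one instance of $\mathsf{One}$.*

*Proof.* Fix a nondeterministic Turing machine $\mathcal M$ with a single one-way infinite tape of two tracks. Initially, the first track holds $w$ followed by blanks, and the second holds the bits $b_0,b_1,\dots$ of a number $2W+x$ with $x<W$. The machine extracts $x$ from the $N$ lowest bits and has an accepting run iff $x\in R_w$. We may assume that it never leaves the tape, and that every run reaches an accepting or a rejecting state in fewer than $G=2^g$ steps and then idles. Here $g$ is a constant multiple of $n$, chosen so that $G\ge N+2$. For long enough $w$ we have $G^2\le 2W$.

The TBox uses three $g$-bit counters $X,Y,J$. Axioms such as $\top\sqsubseteq X_i^0\sqcup X_i^1$ give every element a value in each of them. The other axioms form three groups.

*The grid.* We adapt the construction of Tobies (2000). The role $\mathsf h$ decrements $X$ and copies $Y$, and the role $\mathsf v$ decrements $Y$ and copies $X$. We add
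$$\begin{gathered}
\top\sqsubseteq\exists \mathsf u.(\mathsf{Cell}\sqcap[X{=}G{-}1]\sqcap[Y{=}G{-}1]),\\
\mathsf{Cell}\sqcap[X{>}0]\equiv\exists \mathsf h,\qquad \exists \mathsf h^-\sqsubseteq\mathsf{Cell},\qquad \mathsf{func}(\mathsf h^-),\\
\mathsf{Cell}\sqcap[Y{>}0]\equiv\exists \mathsf v,\qquad \exists \mathsf v^-\sqsubseteq\mathsf{Cell},\qquad \mathsf{func}(\mathsf v^-),\\
\mathsf{Cell}\sqcap[X{=}0]\sqcap[Y{=}0]\equiv\mathsf{One}.
\end{gathered}$$
Every position $(i,j)$ with $i,j<G$ is the pair of $X$- and $Y$-values of some cell. By inverse functionality, two cells at a position $(i,j)\ne(0,0)$ yield two cells at $(i-1,j)$ or at $(i,j-1)$. So if $\mathsf{One}$ has at most one instance, each position has exactly one cell. The roles $\mathsf h$ and $\mathsf v$ then lead exactly to the left and the lower neighbour.

*The computation.* The cell at $(i,j)$ describes tape square $i$ at time $j$. It carries exactly one label. This is the transition about to be applied if the head is on that square, and the tape symbol otherwise. The labels allowed at $(i,j+1)$ depend only on those at $(i-1,j)$, $(i,j)$ and $(i+1,j)$, where these exist. A constant number of $\mathcal{ALCI}$ CIs over $\mathsf h$ and $\mathsf v$ express this and forbid the rejecting state.

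For the bottom row, we add $\mathsf{One}\sqsubseteq I_0$ and $I_k\sqsubseteq\forall \mathsf h^-.I_{\min(k+1,n)}$ for $k\le n$. Instances of $I_k$ must have $w_k$ on the first track if $k<n$, and a blank if $k=n$. They carry the head, in the initial state, if $k=0$, and no head otherwise. The second track is unconstrained. We define $\mathsf{Bit}$ as the set of cells in the bottom row whose second track holds 1.

*The forest.* Call the $J$-value of an element its *rank*. The roles $\mathsf{lt}$, $\mathsf{rt}$, $\mathsf{to}$ and their inverses are functional. The roles $\mathsf{lt}$ and $\mathsf{rt}$ decrement $J$, and $\mathsf{to}$ copies $X$ into $J$. We require that $\mathsf{Root}$, $\exists\mathsf{lt}^-$ and $\exists\mathsf{rt}^-$ partition the domain, and add
$$\exists\mathsf{lt}\equiv[J{>}0],\qquad \exists\mathsf{rt}\equiv[J{>}0]\sqcap\neg\mathsf{Root},\qquad \exists\mathsf{to}\equiv\mathsf{Bit},\qquad\exists\mathsf{to}^-\equiv\mathsf{Root}.$$
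Every non-root has exactly one parent along $\mathsf{lt}$ or $\mathsf{rt}$, whose rank is higher by one. As ranks are bounded, the whole domain, cells included, splits into trees below the roots. A non-root of rank $j$ spans a full binary tree with $2^{j+1}-1$ elements. A root has a single child if its rank is positive and none otherwise, so a root of rank $i$ spans exactly $2^i$ elements. Finally, $\mathsf{to}$ is a bijection from $\mathsf{Bit}$ to $\mathsf{Root}$ that sends the cell at $(i,0)$ to a root of rank $i$.

This completes $\mathcal U$, which has size $O(n)$. Consider a model of size $2W+x$ with at most one instance of $\mathsf{One}$, and let $b_0,\dots,b_{G-1}$ be the second track of its bottom row. The forest gives $\sum_i b_i2^i=2W+x$. The grid therefore describes a run of $\mathcal M$ on $w$ and $2W+x$ that does not reject, so $x\in R_w$.

Conversely, let $x\in R_w$ and take a domain of size $2W+x$. Arrange it as a forest with one tree for each bit 1 of this number. Independently, pick $G^2$ of its elements as cells and label them with an accepting run. Give the other elements the value 0 in $X$ and $Y$. Let $\mathsf u$ lead to the cell at $(G-1,G-1)$, and let $\mathsf{to}$ match the instances of $\mathsf{Bit}$ with their roots. This is the required model. ∎

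### 3.2 Removing disjunction

Horn axioms can simulate disjunction if some concept is known to have just two instances. This idea is familiar from closed predicates (Lutz, Seylan, and Wolter 2013; Ngo, Ortiz, and Šimkus 2016), and Bienvenu, Manière, and Thomazo (2022) connect it with cardinality queries. Here the simulation has to hold across a doubly exponential range of model sizes. We achieve this by making each instance of that concept require $W$ elements of its own.

**Lemma 3.** *Let $n\ge1$, and let $\mathcal U$ be an $\mathcal{ALCIF}$ TBox with only unqualified functionality and with a concept name $\mathsf{One}$. Let $V$ be the set of sizes of its models with at most one instance of $\mathsf{One}$. In time polynomial in $|\mathcal U|+n$, one can compute an $\mathcal{ELIF}_\bot$ TBox $\mathcal T$ of size $O(|\mathcal U|+n)$, with only unqualified functionality, such that*
$$\mathsf{Sp}(\mathcal T)=\big(V\cap[\![2W,3W-1]\!]\big)\cup[\![3W,\infty]\!].$$

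*Proof.* Assume that $\mathcal U$ is in normal form. All names introduced below are fresh.

*Heavy elements.* Take a concept name $H$, an $n$-bit counter $D$ and roles $s_0,s_1,s_2$, of which $s_1$ and $s_2$ decrement $D$. Declare $H,\exists s_0^-,\exists s_1^-,\exists s_2^-$ pairwise disjoint, and add
$$H\sqsubseteq\exists s_0.[D{=}N{-}1],\qquad [D{>}0]\sqsubseteq\exists s_1\sqcap\exists s_2,\qquad\mathsf{func}(s_i^-)\quad(i=0,1,2).$$
We claim that every model $\mathcal I$ of these axioms satisfies
$$|\Delta^{\mathcal I}|\ge W\cdot|H^{\mathcal I}|.\tag{1}$$
From each instance of $H$ there start the empty path and a path labelled $s_0\sigma$, for every word $\sigma$ over $\{s_1,s_2\}$ of length less than $N$. This gives $1+(2^N-1)=W$ labels. Each element has at most one incoming edge among the three roles, and instances of $H$ have none. Walking backwards from the end of such a path therefore recovers its start and its label, which proves (1).

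Conversely, these axioms can be satisfied for any domain and any finite extension of $H$ that obey (1). It suffices to attach disjoint trees to the instances of $H$, and to leave the remaining elements without $D$-bits and $s_i$-edges.

*Truth values.* Add
$$\top\sqsubseteq\exists t.H_0\sqcap\exists t.H_1,\qquad H_0\sqsubseteq H,\qquad H_1\sqsubseteq H,\qquad H_0\sqcap H_1\sqsubseteq\bot .$$
For each concept name $A$ of $\mathcal U$, add $\top\sqsubseteq\exists\mathsf{val}_A.H$ and $\mathsf{func}(\mathsf{val}_A)$. Include every axiom of $\mathcal U$, after replacing its literals as follows:
$$A\ \mapsto\ \exists\mathsf{val}_A.H_1,\qquad \neg A\ \mapsto\ \exists\mathsf{val}_A.H_0 .$$
Finally, add $\exists\mathsf{val}_{\mathsf{One}}.H_1\sqsubseteq H_1$. This defines $\mathcal T$. Since $H$ has at least two instances, (1) excludes all sizes below $2W$.

Consider a model of $\mathcal T$ of size less than $3W$. By (1), $H$ has exactly two instances, so $H_0$ and $H_1$ are singletons that partition it. The concepts $\exists\mathsf{val}_A.H_1$ and $\exists\mathsf{val}_A.H_0$ are then complementary. Interpreting each $A$ as the first of them gives a model of $\mathcal U$ on the same domain, in which $\mathsf{One}$ is contained in the singleton $H_1$. So the size is in $V$.

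Next, take a model of $\mathcal U$ of size at least $2W$ with at most one instance of $\mathsf{One}$. Choose distinct elements $e_0,e_1$ such that $\mathsf{One}$ is contained in $\{e_1\}$. Interpret $H_b$ as $\{e_b\}$ and $H$ as $\{e_0,e_1\}$, let $t$ lead from every element to both, and attach the two trees. Let $\mathsf{val}_A$ send the instances of $A$ to $e_1$ and all other elements to $e_0$. This is a model of $\mathcal T$ on the same domain.

Last, take any domain of size at least $3W$, possibly infinite. Interpret $H_0$, $H_1$ and $t$ as before, but give $H$ a third instance $e_*$ and attach three trees. Let every $\mathsf{val}_A$ send all elements to $e_*$, and leave the roles of $\mathcal U$ empty. All translated literals are then empty. Each CI in normal form has a literal on its left-hand side, so all translated CIs hold vacuously, and we have a model of $\mathcal T$. ∎

Theorem 1 follows by applying Lemma 3 to the TBox of Lemma 2.

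## 4 Size of effective representations

We begin with the usual ways of writing down an ultimately periodic set. A *linear set* is given by a base $b\in\mathbb N$ and a finite set of positive periods, and consists of $b$ plus all sums of periods, repetitions allowed.

**Theorem 2.** *Every non-empty spectrum of a cardinality query over an $\mathcal{ALCIF}$ KB $\mathcal K$ has a triple of size $2^{2^{O(|\mathcal K|)}}$. Conversely, for every large $n$ there is an $\mathcal{ELIF}_\bot$ TBox $\mathcal T$ of size $O(n)$ such that describing $\mathsf{Sp}(\mathcal T)\cap\mathbb N$ takes at least $2^{2^{n-3}}$*

- *numbers in a triple, in a set of additive generators, or in a union of linear sets;*
- *states in a nondeterministic finite automaton reading binary expansions.*

*Proof.* By Lemma 1, the period is at most $\beta$ and the threshold, if defined, is at most $2\beta$. This gives the upper bound.

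For the lower bound, apply Theorem 1 to $w=0^n$ and a Sidon set in the style of Erdős and Turán (1941):
$$R_w=\{\,y\cdot2^{N/2}+y^2\mid 0\le y<2^{N/8}\,\}.$$
Let $E=2W+R_w$ be the part of the spectrum below $3W$. It has $2^{2^{n-3}}$ elements. The sum of two elements of $E$ determines $y+y'$ and $y^2+y'^2$, since the latter is less than $2^{N/2}$. It therefore determines the two summands.

Consider a linear set contained in the spectrum, with base $b$ and periods $p,p'$, possibly equal. If $b+p+p'<3W$, then $b$, $b+p$, $b+p'$ and $b+p+p'$ all lie in $E$. This is impossible, because the two outer numbers have the same sum as the two inner ones. Hence a linear set with $j$ periods covers at most $j+1$ elements of $E$. This proves the bound for unions of linear sets, of which triples are a special case.

Every generating set contains $E$, since a sum of two members of the spectrum is at least $4W$.

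Finally, cut the binary expansion of each element of $E$ just above its $N/2$ lowest bits. The upper part for $y$ followed by the lower part for $y'$ spells a member of the spectrum only if $y=y'$. Accepting runs on distinct elements of $E$ must therefore be in distinct states at the cut, whichever the reading direction. ∎

A better data structure might escape Theorem 2. To cover all of them, call any polynomial-time algorithm $\Phi$ a *format*, and say that a string $\rho$ *represents* the set of $m\in\mathbb N^\infty$ such that $\Phi$ accepts $(\rho,m)$. Every effective representation in the sense of MP gives a format. As is usual in knowledge compilation (Selman and Kautz 1996), lower bounds at this level of generality rest on a hypothesis about circuits. Here the hypothesis is also necessary.

**Theorem 3.** *The following are equivalent.*

1. *In some format, all spectra of cardinality queries over $\mathcal{ALCIF}$ KBs $\mathcal K$ have representations of size $2^{\mathrm{poly}(|\mathcal K|)}$.*
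2. *The same holds for $\mathcal{ELIF}_\bot$ KBs.*
3. *Every language in NP has circuits of size $2^{(\log\ell)^{O(1)}}$ on inputs of length $\ell$.*

*Moreover, suppose that for some $\varepsilon>0$, some language in NP needs circuits of size $2^{\ell^\varepsilon}$ for infinitely many $\ell$. Then in every format, for infinitely many $n$, some $\mathcal{ELIF}_\bot$ TBox of size $O(n)$ has a spectrum that needs size $2^{2^{\Omega(n)}}$.*

*Proof.* Clearly 1 implies 2. Let $L\in\mathsf{NP}$, and let $R_w$ consist of the $x<W$ whose binary expansion is $1u$ for some $u\in L$. Fix a format, and let $s(n)$ be the least size of a representation of $\mathsf{Sp}(\mathcal T_{0^n})$. Given a large $\ell$, choose $n$ with $\ell<2^n\le2\ell$. A word $u$ of length $\ell$ is in $L$ iff $2W+x$ is in this spectrum, where $x$ has expansion $1u$. Hard-wiring the representation into a circuit for $\Phi$ decides $L$ at length $\ell$ with size $(s(n)+\ell)^{O(1)}$. This shows that 2 implies 3, and it also proves the last claim.

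Now assume 3. By Lemma 1, the inputs $(\mathcal K,q,m)$ with $m\le\beta$ and $m\in\mathsf{Sp}_{\mathcal K}(q)$ form a language in NP once they are padded to a suitable length $2^{\mathrm{poly}(|\mathcal K|)}$. Fixing $\mathcal K$ and $q$ in its circuits gives a circuit of size $2^{\mathrm{poly}(|\mathcal K|)}$ that decides membership up to $\beta$. Represent the spectrum by this circuit, the numbers $\beta$ and $\alpha$, and one bit for $\infty$. An integer above $\beta$ is a member iff it is a multiple of $\alpha$. This proves 1, with a format that does not refer to any ontology language. ∎

## 5 Combined complexity

By Theorem 2, a triple can be too long to write down in exponential time. We therefore ask for individual parameters of the spectrum, which have only exponentially many bits. We also ask whether the spectrum is an interval $[\![m,\infty]\!]$ with $m\in\mathbb N^\infty$, in which case the best lower bound on the answers already describes it. Table 1 summarizes the results on functions from this section and the next.

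| | $\mathcal{ELI}_\bot$, $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCF}$ | $\mathcal{ELIF}$ | $\mathcal{ELIF}_\bot$, $\mathcal{ALCIF}$ |
|---|---|---|---|
| Queries | concept | concept, role | concept, role |
| Least value | $\mathsf{FP}^{\mathsf{NEXP}}$ | $\mathsf{FEXP}^{\mathsf{NP}}$ | $\mathsf{FEXP}^{\mathsf{NP}}$ |
| Threshold | $\mathsf{FP}^{\mathsf{NEXP}}$ | $\mathsf{FEXP}^{\mathsf{NP}}$ | $\mathsf{FEXP}^{\Sigma_2^p}$ |
| Triple | $\mathsf{FP}^{\mathsf{NEXP}}$ | $\mathsf{FEXP}^{\mathsf{NP}}$ | doubly exponential output |

*Table 1: Combined complexity. Each problem is complete for the class shown.*

**Theorem 4.** *The following holds for both kinds of cardinality query, over $\mathcal{ELIF}_\bot$ and over $\mathcal{ALCIF}$.*

1. *Computing the least value of the spectrum is $\mathsf{FEXP}^{\mathsf{NP}}$-complete. Deciding whether it is even is $\mathsf{EXP}^{\mathsf{NP}}$-complete.*
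2. *Computing the threshold is $\mathsf{FEXP}^{\Sigma_2^p}$-complete. Deciding whether it is even is $\mathsf{EXP}^{\Sigma_2^p}$-complete.*
3. *It is $\mathsf{coNEXP}^{\mathsf{NP}}$-complete to decide whether a spectrum is an interval $[\![m,\infty]\!]$, whether two spectra are equal, and whether one is contained in another.*

*The lower bounds hold with an empty ABox and only unqualified functionality.*

*Proof of the lower bounds.* For the first two points we use the argument of Krentel (1988, 1992). Let $f$ be computed in exponential time with an oracle $L$. We may assume that on input $u$ the machine asks exactly $\tau=2^{\mathrm{poly}(|u|)}$ queries and stops within $\tau^{O(1)}$ steps, whatever answers it receives. For a decision problem, we let the last query be a fixed member of $L$ if the machine is about to accept, and a fixed non-member otherwise.

Read a sequence of answers as a number $a<2^\tau$, with 1 for "yes" and the first answer most significant. Call $a$ *sound* if, in the run that it determines, every query answered "yes" belongs to $L$. The number 0 is sound. The sequence $a^*$ of correct answers is the greatest sound number, since any greater number first departs from it by a wrong "yes". From $u$ and $a^*$ we can compute $f(u)$ in time $\tau^{O(1)}$. For a decision problem, $u$ is accepted iff $a^*$ is odd.

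In each reduction we apply Theorem 1 to $w=u10\cdots0$, padded to a polynomial length $n$ that makes $N$ as large as required. On all other words the test is empty.

*Point 1.* For $L\in\mathsf{NP}$, soundness can be verified in nondeterministic time $\tau^{O(1)}$. Take $N\ge\tau$ and $R_w=\{W-1-a\mid a\text{ is sound}\}$. The least value of $\mathsf{Sp}(\mathcal T_w)$ is $3W-1-a^*$. This number has more than $\tau$ bits, so $f(u)$ can be recovered from it in polynomial time. It is even iff $a^*$ is odd.

*Point 2.* For $L\in\Sigma_2^p$, there are $\ell=\tau^{O(1)}$ and a predicate $Q$, verifiable in nondeterministic time $\tau^{O(1)}$, such that $a$ is sound iff $Q(u,a,y)$ fails for some $y<2^\ell$. Take $N\ge\tau+\ell+1$. Let $R_w$ contain all $x<W$ except the numbers
$$a\cdot2^{\ell+1}+2y+(a\bmod2)\qquad\text{with } a<2^\tau,\ y<2^\ell\text{ and not }Q(u,a,y).$$
This is a test, since a number of the displayed form determines $a$ and $y$. The greatest excluded number $z$ has $a=a^*$, and the threshold of $\mathsf{Sp}(\mathcal T_w)$ is $2W+z+1$. The threshold thus reveals $a^*$, and it is even iff $a^*$ is odd.

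*Point 3.* A language in $\mathsf{coNEXP}^{\mathsf{NP}}$ consists of the $u$ such that $Q(u,y)$ holds for all $y<2^\ell$, where $\ell=2^{\mathrm{poly}(|u|)}$ and $Q$ is verifiable in nondeterministic time $\ell^{O(1)}$. Take $N>\ell$. Let $R_w$ contain all $x<W$ except the numbers $y+1$ such that $y<2^\ell$ and $Q(u,y)$ fails. Then $\mathsf{Sp}(\mathcal T_w)$ has least value $2W$, and it is an interval iff $u$ is in the language. Equivalently, it equals, or contains, the set $[\![2W,\infty]\!]$. This set is the spectrum obtained from the test that accepts everything. ∎

*Proof of the upper bounds.* By Lemma 1, membership of a number $m\le3\beta$ is an NP question of exponential length. Membership of $\infty$ is decidable in exponential time. If there is a finite member, then there is one that is at most $\beta$, and binary search with an NP oracle finds the least.

To compute the period, start with the least positive member $d$, if there is one. While some member $m\le\beta$ is not divisible by $d$, find one with the oracle and replace $d$ by $\gcd(d,m)$. There are at most $\log\beta$ rounds. A binary search with a $\Sigma_2^p$ oracle then finds the greatest multiple of $\alpha$ in $[\![0,\beta]\!]$ that is not a member. The threshold is that number plus $\alpha$, or 0 if there is no such number.

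One spectrum is contained in another iff this holds on $[\![0,3\beta]\!]\cup\{\infty\}$, where $\beta$ is the larger of the two bounds. Indeed, if the first has positive period, it has two members in $[\![\beta,3\beta]\!]$ that differ by this period. Containment then forces the second period to divide the first, which settles all larger numbers. Likewise, a spectrum is an interval $[\![m,\infty]\!]$ iff it contains $\infty$ and the successor of each of its members up to $\beta$. Each condition is checked by universally guessing one number and asking two NP queries. ∎

Without $\bot$, spectra have no gaps, but computing them remains hard.

**Corollary 1.** *For both kinds of cardinality query over $\mathcal{ELIF}$ KBs, computing a triple, the least value or the threshold is $\mathsf{FEXP}^{\mathsf{NP}}$-complete.*

*Proof.* A non-empty spectrum is an interval $[\![m,\infty]\!]$ (MP, Theorem 3 and its counterpart for roles). So all three tasks amount to finding the least value, and Theorem 4 gives the upper bound.

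For hardness, take $\mathcal T_w$ from Point 1 and replace $\bot$ by a fresh name $F$. Add $\exists r.F\sqsubseteq F$ and $\exists r^-.F\sqsubseteq F$ for every role name $r$ of $\mathcal T_w$. For a fresh role $s$, add $F\sqsubseteq\ \le1\,s.\top$ and the ABox $\{s(\mathsf a,\mathsf a),s(\mathsf a,\mathsf b)\}$. In any model, $\mathsf a$ is not in $F$. Its connected component along the roles of $\mathcal T_w$ therefore avoids $F$ and is a model of $\mathcal T_w$. Conversely, any model of $\mathcal T_w$ becomes a model of the new KB by naming two of its elements, adding the two $s$-edges and leaving $F$ empty. The least model size is unchanged. ∎

## 6 The case of logics without inverse functional roles

Without inverse functionality, satisfiable KBs have models of exponential size, so heavy elements are not available. We can still let each of exponentially many problem instances contribute one element to the smallest model.

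**Theorem 5.** *For concept cardinality queries over each of $\mathcal{ELI}_\bot$, $\mathcal{ALC}$, $\mathcal{ALCI}$ and $\mathcal{ALCF}$, computing a triple, the least value or the threshold is $\mathsf{FP}^{\mathsf{NEXP}}$-complete.*

*Proof.* By Theorem 2 of MP and the small model lemma in its proof, the spectrum is $\emptyset$, $\{0\}$, $[\![m,\infty]\!]$ or $\{0\}\cup[\![m,\infty]\!]$, with $1\le m\le2^{O(|\mathcal K|)}$. A binary search determines it with polynomially many membership tests, each in NEXP by Lemma 1.

For hardness, let $f\in\mathsf{FP}^{\mathsf{NEXP}}$ be computed with exactly $p=\mathrm{poly}(|u|)$ queries, and define $a^*<2^p$ as in Section 5. The condition $a^*>k$ says that some sound number exceeds $k$, so it is in NEXP. Three-colourability of graphs described by circuits is NEXP-complete (Papadimitriou and Yannakakis 1986). Composing a reduction to it with circuit evaluation, we obtain in polynomial time a circuit with inputs $(k,i,j)$ that describes the edges $\{i,j\}$ of graphs $G_k$, for $k<2^p$, such that $G_k$ is 3-colourable iff $a^*>k$. After adding isolated vertices, all these graphs have vertex set $[\![0,2^g-1]\!]$ for some polynomially bounded $g$. Exactly $a^*$ of them are 3-colourable.

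Take a counter $X$ with $p+2g$ bits, viewed as three blocks $(k,i,j)$. The role $\mathsf{next}$ decrements $X$. The roles $\mathsf{fst},\mathsf{snd},\mathsf{col},\mathsf{all}$ copy the first block. In addition, $\mathsf{fst}$ copies the second block, and $\mathsf{snd}$ copies the third block into the second. With one concept name for each gate and truth value, Horn CIs evaluate the circuit on $X$ and derive $\mathsf{Edge}$ when it accepts. Declare $\mathsf{Pair},\mathsf{Vertex},\mathsf{Colour}$ pairwise disjoint, and likewise $C_1,C_2,C_3$. Add, for $c=1,2,3$,
$$\begin{gathered}
\top\sqsubseteq\exists\mathsf{start}.(\mathsf{Pair}\sqcap[X{=}0]),\qquad C_c\sqsubseteq\mathsf{Colour},\\
\mathsf{Pair}\sqsubseteq\exists\mathsf{next}.\mathsf{Pair}\sqcap\exists\mathsf{fst}.\mathsf{Vertex}\sqcap\exists\mathsf{snd}.\mathsf{Vertex},\\
\mathsf{Vertex}\sqsubseteq\exists\mathsf{col}.\mathsf{Colour}\sqcap\exists\mathsf{all}.C_c,\\
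\mathsf{Pair}\sqcap\mathsf{Edge}\sqcap\exists\mathsf{fst}.\exists\mathsf{col}.C_c\sqcap\exists\mathsf{snd}.\exists\mathsf{col}.C_c\sqsubseteq\bot .
\end{gathered}$$
This is an $\mathcal{ELI}_\bot$ TBox. Inverse roles occur only in CIs $\exists r^-.D\sqsubseteq A$, which can be rewritten as $D\sqsubseteq\forall r.A$. So the TBox is also expressible in $\mathcal{ALC}$.

In any model, the elements with first block $k$ include $4^g$ pairs, $2^g$ vertices and three colours, hence at least $b=4^g+2^g+3$ elements. These sets are disjoint for distinct $k$. Suppose that there are exactly $b$ elements with first block $k$. Then each vertex of $G_k$ is represented once, and its witness for $\exists\mathsf{col}.\mathsf{Colour}$ lies in some $C_c$. By the last axiom, this gives a proper 3-colouring of $G_k$. Every model thus has at least $2^p(b+1)-a^*$ elements.

This size is attained. For each $k$, take the $b$ elements just listed, with their intended bits and edges. If $G_k$ is 3-colourable, let $\mathsf{col}$ follow a proper colouring. Otherwise add a fourth colour with first block $k$ that lies in no $C_c$, and let $\mathsf{col}$ send every vertex of $G_k$ to it. The set of model sizes is therefore $[\![2^p(b+1)-a^*,\infty]\!]$, and each of the three outputs reveals $a^*$. ∎

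## 7 Conclusion

Passing from $\mathcal{ALCIF}$ to its Horn fragment removes periods greater than 1. It leaves unchanged the worst-case size of representations and the complexity of all problems in Theorem 4. Since Theorem 1 concerns the sizes of the models of a TBox, the lower bounds of Theorems 2 to 4 also apply to the classical spectra of two-variable logic with counting.

We have not determined the exact complexity of computing the period over $\mathcal{ALCIF}$, for which Section 5 gives only membership in $\mathsf{FEXP}^{\mathsf{NP}}$. We also leave open the combined complexity for the remaining logics studied by MP, including $\text{DL-Lite}_{\mathcal F}$, and for role cardinality queries without inverse functional roles.

## Appendix: Proof of Lemma 1

We count local configurations by a system of inequalities, following Lutz, Sattler, and Tendera (2005) and Pratt-Hartmann (2005). Models in which only some predicates are finite have been studied by Gogacz et al. (2019) and by Lukumbuzya and Šimkus (2021). We give the details because we need exact counts, including counts of role edges.

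**Types, links and stars.** Put the TBox in normal form, with functionality restrictions $A\sqsubseteq\ \le1\,r.A'$ between concept names. Introduce pairwise disjoint names $I_{\mathsf a}$ for the individuals. Replace each assertion $A(\mathsf a)$ by $I_{\mathsf a}\sqcap\neg A\sqsubseteq\bot$, and each $r(\mathsf a,\mathsf b)$ by $I_{\mathsf a}\sqsubseteq\exists r.I_{\mathsf b}$. The spectrum is the set of answers in those models of the resulting TBox in which every $I_{\mathsf a}$ is a singleton. Let $k=O(|\mathcal K|+1)$ bound the number of names, including the queried one, and the total number of axioms that mention a role.

A *type* is a set of concept names that violates no CI with right-hand side $\bot$. A *link* is a triple $e=(t,r,t')$ such that an $r$-edge from type $t$ to type $t'$ violates no CI of the form $\exists s.A\sqsubseteq A'$, at either end. Its reverse is the link $\bar e=(t',r^-,t)$. A restriction $A\sqsubseteq\ \le1\,r.A'$ *constrains* $e$ if $A\in t$ and $A'\in t'$. A link is *functional* if some restriction constrains it.

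A *star* consists of a type $t$ and a set of at most $k$ links starting in $t$, such that:

- for each CI $A\sqsubseteq\exists r.A'$ with $A\in t$, the set contains a link $(t,r,t')$ with $A'\in t'$;
- each functionality restriction constrains at most one link of the set.

There are $2^{O(k)}$ types and links, and $2^{O(k^2)}$ stars.

**The system.** Take variables $x_\sigma$ for the stars and $y_e$ for the links, ranging over $\mathbb N^\infty$. Let $n_t$ be the sum of the $x_\sigma$ over the stars of type $t$, and $n_e$ the sum over the stars containing $e$. Consider the following conditions, for all individuals $\mathsf a$ and links $e=(t,r,t')$:

- (A) $\sum_tn_t\ge1$ and $\sum_{t\ni I_{\mathsf a}}n_t=1$;
- (B) $y_e=y_{\bar e}$ and $y_e\ge n_e$, with $y_e=n_e$ if $e$ is functional;
- (C) if $y_e>0$, then $n_t>0$ and $n_{t'}>0$;
- (D) $y_e\le n_t\cdot n_{t'}$, where $0\cdot\infty=0$.

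The *value* of a solution is $\sum_{t\ni C}n_t$ for the query $q_C$. For $q_r$, it is the sum of the $y_e$ over the links with role $r$, which we call *counted*.

**Claim.** *The spectrum is the set of values of solutions of (A)–(D).*

Given a model, assign to each element a star made of its type, all functional links realized at it, and one realized link for each CI $A\sqsubseteq\exists r.A'$ that applies to it. Let $x_\sigma$ count the elements with star $\sigma$, and let $y_e$ count the edges realizing $e$. This is a solution whose value is the answer to the query.

Conversely, given a solution, take $x_\sigma$ elements with star $\sigma$, countably many if $x_\sigma=\infty$. Consider a link $e=(t,r,t')$ where $r$ is a role name. Let $U$ and $U'$ be the sets of elements whose stars contain $e$ and $\bar e$, respectively. If $y_e=0$, both are empty and we add no edge. Otherwise both types occur, by (C), and we add exactly $y_e$ edges as follows.

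- If $e$ and $\bar e$ are functional, then $|U|=|U'|=y_e$. Use a bijection from $U$ to $U'$.
- If only $e$ is functional, then $y_e=|U|\ge|U'|$. Use a function from $U$ to the elements of type $t'$ whose image contains $U'$. The case of $\bar e$ is symmetric.
- If neither is functional, start with such a function on the larger of $U$ and $U'$. Then add further edges from type $t$ to type $t'$ until there are $y_e$, as (D) permits.

Every link in the star of an element is now realized at it. A functional link is realized at most once at each element, and only if it belongs to that element's star. By the definitions of types, links and stars, all axioms hold. This proves the claim.

In a solution of (A)–(C), we may *lower* $y_e$ and $y_{\bar e}$ to $\max(n_e,n_{\bar e})$. This preserves (A)–(C) and establishes (D) for $e$ and $\bar e$. It changes the value only if one of the two links is counted.

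A *pattern* specifies which variables are infinite and which types have $n_t>0$. Once a pattern is fixed, (C) just sets some variables to zero, and each equation or inequality that contains an infinite variable has a fixed truth value. What remains of (A)–(C) and the pattern is a linear system over $\mathbb N$. It has $2^{O(k)}$ constraints and $2^{O(k^2)}$ variables, with coefficients and constants in $\{-1,0,1\}$.

**Proof of Point 1.** Guess a pattern and a number $\nu_t\le m$ for each type. Extend the linear system by requiring value $m$, by $n_t\ge\nu_t$ for all types, and by $y_e\le\nu_t\nu_{t'}$ for the counted links. Any solution satisfies (A)–(D) after lowering the links that are not counted in either direction. Conversely, a solution of (A)–(D) with value $m$ satisfies the extended system for $\nu_t=\min(n_t,m)$. Feasibility of integer linear systems is in NP, which gives the time bound.

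**Proof of Point 2.** We use the following bound of Pottier (1991). Let $\mathbf A$ be an integer matrix with $j$ rows, each of $\ell_1$-norm at most $a$. Then every non-negative integer solution of $\mathbf Az=0$ is a sum of such solutions of $\ell_1$-norm at most $(1+a)^j$.

Apply it to the system of a pattern, after adding slack variables and one variable that multiplies the constants. Every solution then has the form $b+p_1+\dots+p_h$, where $b$ and all $b+p_i$ are solutions, and $b$ and all $p_i$ have norm at most some $\beta_0=2^{2^{O(k)}}$. Let $V$ be the set of finite values of solutions of (A)–(C), and let $V_0=V\cap[\![0,2\beta_0]\!]$. By linearity of the value, every element of $V$ is an integer combination of elements of $V_0$. By the claim, $V$ contains every finite member of the spectrum.

We show that the members up to $4\beta_0$ have greatest common divisor $\alpha$. This is immediate if $V_0$ is contained in the spectrum. Otherwise, take a solution of (A)–(C) whose value $v\in V_0$ is not a member, and lower all its links. The claim gives a model with answer $v'<v$. So some counted link $e=(t,r,t')$ had $y_e>\max(n_e,n_{\bar e})$. By (B) and (C), neither $e$ nor $\bar e$ is functional, and both types occur in the model. Two disjoint copies of it form a model of $\mathcal K$, with the individuals in the first copy. This remains a model when we add an $r$-edge from an element of type $t$ in one copy to an element of type $t'$ in the other. Thus $2v'$ and $2v'+1$ are coprime members below $4\beta_0$, as required.

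Finally, suppose that $\alpha>0$, and let $d\le4\beta_0$ be a positive member. Modulo $d$, every multiple of $\alpha$ is a sum of fewer than $d$ members, each at most $4\beta_0$. By adding copies of $d$, closure under addition yields every multiple of $\alpha$ from $(4\beta_0)^2$ on. It remains to choose $c$ so that $\beta\ge(4\beta_0)^2$. ∎
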